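# A NOTE ON ROBUST ESTIMATION OF LOCATION IN KOLMOGOROV AND LÉVY NEIGHBOURHOODS OF A GENERAL CENTRE

Claude

*Autonomous unpublished manuscript*

Sacks and Ylvisaker [7] showed that the least informative density in a Kolmogorov neighbourhood of the normal law, of radius $\varepsilon>\varepsilon_0\approx.03$, is a squared cosine with exponential tails. We prove that this form holds in the Kolmogorov and Lévy neighbourhoods of every symmetric log-concave law when $\varepsilon_*\le\varepsilon<\frac12$, where $\varepsilon_*\approx.1506$ is best possible. For a smooth symmetric unimodal centre it can fail at radii arbitrarily near $\frac12$. For all $0<\varepsilon<\frac12$, log-concavity passes from the centre to the least informative density. For a symmetric continuous centre and symmetric errors, the minimax asymptotic variance is always attained by an M-estimate, is attained by an R-estimate exactly when the least informative density is log-concave, and is never attained by an L-estimate.

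**0. Introduction and summary.** A sample is drawn from $F(x-\theta)$, and $\theta$ is to be estimated when $F$ is known only to be symmetric and close to a given distribution function $G$, the centre. For $0<\varepsilon<\frac12$ and $\delta\ge0$ put

$$G_\pm(x)=G(x\pm\delta)\pm\varepsilon,\qquad \mathscr F=\{F\mid G_-\le F\le G_+,\ I(F)<\infty\},$$

where $I$ is Fisher information for location. This is a Lévy neighbourhood, and a Kolmogorov neighbourhood if $\delta=0$. Huber's method [4] is to find the $F_0\in\mathscr F$ of least information $I_0$. No regular estimate has asymptotic variance below $1/I_0$ at $F_0$. For symmetric $G$, an estimate is therefore called *robust* if its asymptotic variance is at most $1/I_0$ at every symmetric $F\in\mathscr F$.

For the normal centre and $\delta=0$, Huber found $F_0$ when $\varepsilon\le\varepsilon_0$. Sacks and Ylvisaker found it when $\varepsilon>\varepsilon_0$, and we call their solution the *cosine form*. They also showed that no L-estimate (linear function of order statistics) is robust when $\varepsilon$ exceeds about $.07$. Collins [1] showed that there is a robust R-estimate (rank estimate).

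The closest later work is that of Wiens [9] and of Collins and Wiens [2]. Wiens extended Huber's solution to symmetric log-concave centres whose scores satisfy a further condition. He obtained the cosine form for large $\varepsilon$ under weaker conditions, and solved examples such as Student's $t$. Collins and Wiens found $F_0$ in Lévy neighbourhoods, again under conditions on a symmetric centre, and proved in that setting that an R-estimate is robust and that no L-estimate is.

In Section 1 the centre is only assumed continuous. We show that $f_0$ oscillates no more than the density of $G$, when there is one, even after exponential tilting. Hence every symmetric log-concave centre has a robust monotone M-estimate and a robust R-estimate, with no smoothness or further condition on its score.

Section 2 extends the main theorem of [7]. Proposition 5 gives the cosine form for all symmetric log-concave centres above the sharp constant $\varepsilon_*$. (A particular centre may have a lower threshold, as the normal does.) Proposition 6 concerns symmetric centres whose density $g$ is positive and $C^1$ in the tail. For the cosine form to hold at all radii near $\frac12$, it suffices that $\liminf_{x\to\infty}(1/g)'>2$, and it is necessary that $(1/g)'>2$ eventually. Proposition 4 bounds the number of pieces of $f_0$ at every radius, for $\delta=0$ and positive $C^2$ densities.

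As I recall it, Wiens's discussion of the general solution conjectures that the cosine form is universally valid for large radii, and anticipates the small-radius picture in Proposition 4. I have not been able to recheck his wording, and no proof depends on it. Proposition 6 shows that universal validity is false.

Section 3 determines, for every symmetric continuous centre, when R- and L-estimates fail.

**1. Robust estimates.** Throughout, $G$ is continuous, $0<\varepsilon<\frac12$ and $\delta\ge0$. Symmetry is assumed only where stated. Recall that $I$ is convex, that $I(F)<\infty$ exactly when $F$ has a density $f$ with $f^{1/2}$ in the Sobolev space $H^1(\mathbb R)$, and that then $I(F)=4\int((f^{1/2})')^2$.

We begin with Huber's variational condition in multiplier form. Related descriptions appear in [5] and [9]. The proof is included because we need it without regularity of $G$.

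PROPOSITION 1. *There is exactly one $F_0\in\mathscr F$ of least information. The function $u=f_0^{1/2}$ is positive and $C^1$, and the score $\psi=-f_0'/f_0$ is bounded and Lipschitz. The contact sets $C_\pm=\{F_0=G_\pm\}$ are compact and disjoint. Almost everywhere,*

$$2\psi'-\psi^2=-4u''/u=W, \tag{1.1}$$

*where $W$ is left-continuous and of bounded variation, nondecreasing on open intervals that miss $C_-$, and nonincreasing on open intervals that miss $C_+$. Finally,*

$$\int(2\psi'-\psi^2)\,dF\ge I_0\qquad\text{for all }F\in\mathscr F. \tag{1.2}$$

PROOF. We first allow mass at infinity. Let $\mathscr C$ be the convex set of functions $F(x)=a+\int_{-\infty}^xu^2$ with $0\le u\in H^1$, $a\ge0$ and $a'=1-a-\int u^2\ge0$. Put $I(F)=4\int u'^2$. The convolution of $G$ with a sufficiently narrow normal law has finite information and is uniformly within $\varepsilon/2$ of $G$. It thus satisfies $G_-\le F\le G_+$ with uniform slack.

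Take a minimizing sequence in $\mathscr C$ under these constraints. Along a subsequence, $F_n(0)$ converges and $u_n$ converges weakly in $H^1$ and locally uniformly. By lower semicontinuity the limit $F_0\in\mathscr C$ is a minimizer.

The multiplier theorem [6, Section 8.3] states that if a convex program has a point mapped into the interior of its constraint cone, then a minimizer also minimizes a Lagrangian, with a nonnegative multiplier satisfying complementary slackness. Apply it in $C[-\infty,\infty]^2$. We obtain finite positive measures $\mu_\pm$ on $[-\infty,\infty]$, carried by $\{F_0=G_\pm\}$, such that, with $\mu=\mu_+-\mu_-$ and $M=\mu[-\infty,\infty]$, the function $F_0$ minimizes over $\mathscr C$

$$I(F)+\int F\,d\mu=\int\{4u'^2+\mu[x,\infty]\,u^2\}\,dx+aM. \tag{1.3}$$

At $F_0$ we have $\int u^2\ge1-2\varepsilon>0$. Vary $u$ with $a$ and $\int u^2$ fixed; the sign restriction is immaterial, since $u$ and $|u|$ give the same value. This yields $4u''+Wu=0$, with $W(x)=\lambda-\mu[x,\infty]$ for some constant $\lambda$. Thus $u\in C^1$ and $W$ has the stated monotonicity. A zero of $u\ge0$ would be a zero of $u'$ and would force $u\equiv0$. So $u>0$.

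Suppose $a>0$. Moving mass $s$ from $a$ into $u^2$, by multiplying $u$ by a constant, changes (1.3) by $s(\lambda-M)$. Hence $\lambda\ge M$. Near $-\infty$ we have $G_-<0$, so $\mu_-$ vanishes there and $W(x)=\lambda-M+\mu[-\infty,x)\ge0$. Then $u$ is positive and concave on a half-line, which contradicts $u\in L^2$. Likewise $a'>0$ gives $\lambda\ge0$, hence $W\ge0$ near $+\infty$, and the same contradiction.

Thus $F_0$ is a distribution function and $C_\pm$ are compact. On the two outer half-lines $W$ is constant, so $u$ is exponential and $\psi$ is constant there. By (1.1), $\psi$ is bounded and Lipschitz.

For $F\in\mathscr F$, integration by parts gives $\int W\,d(F-F_0)=-\int(F-F_0)\,d\mu\ge0$ and $\int W\,dF_0=-4\int uu''=I_0$. This is (1.2). With $v=f^{1/2}$ it implies

$$\int(2v'+\psi v)^2=I(F)-\int W\,dF\le I(F)-I_0 .$$

So $I(F)=I_0$ forces $2v'=-\psi v$, and hence $F=F_0$. ∎

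Much of what follows rests on the function

$$q=\tfrac12(Wu^2+4u'^2),\qquad\text{which satisfies}\qquad q=f_0\psi'\ \text{a.e.},\quad dq=\tfrac12f_0\,dW,\quad \int q=I_0. \tag{1.4}$$

These identities follow from (1.1) and integration by parts. So $q$ has the monotonicity properties stated for $W$. It vanishes near $\pm\infty$ but not identically, and therefore neither contact set is empty.

Call a component of the complement of $C_+\cup C_-$ a *gap*. Both $W$ and $q$ are constant on each gap. A gap is *crossing* if it has one endpoint in each contact set. There are finitely many crossing gaps, and there is one between any point of $C_+$ and any point of $C_-$. Cutting the line once in each crossing gap therefore leaves finitely many closed intervals on which $q$ is monotone. In particular,

(1.5) if $q$ takes a positive (negative) value, it is positive (negative) on some crossing gap.

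Let $\sigma_1,\dots,\sigma_n$ be alternating signs. Say that a function $r$ has the *pattern* $(\sigma_1,\dots,\sigma_n)$ if there are points $s_1<t_1\le s_2<t_2\le\dots\le s_n<t_n$ with $\sigma_i(r(t_i)-r(s_i))>0$ for all $i$. The next result is an analogue, for Fisher information, of the control of modality by the taut string (see [3]).

PROPOSITION 2. *Let $G$ have a density $g$. For every real $c$, each pattern of $e^{cx}f_0(x)$ is a pattern of $e^{cx}g(x)$. In particular, $f_0$ is unimodal if $g$ is unimodal, and log-concave if $g$ is log-concave.*

PROOF. We first show that each component $Z$ of $\{\psi<c\}$ meets $C_+$. If not, $q$ is nonincreasing on $Z$. Fix $z\in Z$. At some point of $Z$ to the left of $z$ we have $q<0$ if the left endpoint is finite (since $\psi=c$ at that endpoint), and $q=0$ if it is infinite. At some point of $Z$ to the right of $z$ we have $q>0$ or $q=0$ in the corresponding cases. Monotonicity forces $Z=\mathbb R$, which is impossible because $C_+\ne\emptyset$. In the same way, each component of $\{\psi>c\}$ meets $C_-$.

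The derivative of $e^{cx}f_0$ has the sign of $c-\psi$. Given a pattern of $e^{cx}f_0$, we can therefore find $x_1<\dots<x_n$ with

$$x_i\in C_{\sigma_i},\qquad \sigma_i(c-\psi(x_i))>0 .$$

The points $y_i=x_i+\sigma_i\delta$ also satisfy $y_i<y_{i+1}$. This is clear when $\sigma_i=-1$. When $\sigma_i=+1$ it follows from $G(y_i)=F_0(x_i)-\varepsilon<F_0(x_{i+1})+\varepsilon=G(y_{i+1})$.

Suppose $\sigma_i=+1$ and $e^{cx}g$ is nonincreasing near $y_i$. Then $e^{cx}(f_0(x)-g(x+\delta))$ is strictly increasing near $x_i$. It is thus positive just to the right of $x_i$ or negative just to the left. Either way $F_0>G_+$ somewhere, which is false. So $e^{cx}g$ has a strict rise in every neighbourhood of $y_i$. Similarly it has a strict fall in every neighbourhood of $y_i$ when $\sigma_i=-1$. This proves the first assertion.

A density is unimodal when it lacks the pattern $(-,+)$, so $c=0$ gives the second. If $f_0$ is not log-concave, then $\psi(s)>c>\psi(t)$ for some $c$ and some $s<t$. Then $e^{cx}f_0$, and hence $e^{cx}g$, has the pattern $(-,+)$. No log-concave function has this pattern. ∎

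Now let $G$ be symmetric. By uniqueness $F_0$ is symmetric, and $\psi$ is odd. The M-estimate is a root of $\sum\psi(X_i-t)=0$ nearest to a consistent preliminary estimate, such as the root of $\sum\arctan(X_i-t)=0$. If $f_0$ is log-concave, it is a maximum likelihood estimate under $F_0$.

For symmetric $F\in\mathscr F$, the function $t\mapsto E_F\psi(X-t)$ vanishes at $0$ and has derivative $-E_F\psi'$ there, which is negative by (1.2). The uniform law of large numbers gives consistency. Since $\psi$ is bounded and Lipschitz, the estimate is asymptotically normal with variance $V_M(F)=E_F\psi^2/(E_F\psi')^2$ [8, Theorem 5.21].

R-estimates are compared, as usual, through the asymptotic variance functional

$$V_R(J,F)=\int_0^1J^2\,dt\Big/\Big(\int J(F)f'\,dx\Big)^2,$$

where the score $J\in L^2(0,1)$ is nonzero and odd about $\frac12$. Put $J_0=\psi\circ F_0^{-1}$. The first assertion below is Huber's argument. The second extends the results of [1] and [2].

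PROPOSITION 3. *Let $G$ be symmetric. Then the M-estimate is robust. If $f_0$ is log-concave, and in particular if $G$ has a log-concave density, the R-estimate with score $J_0$ is also robust.*

PROOF. Let $F\in\mathscr F$ be symmetric and put $B=E_F\psi'$. By (1.2), $E_F\psi^2\le2B-I_0\le B^2/I_0$. So $V_M(F)\le1/I_0$.

Next let $\tau=F^{-1}\circ F_0$. It is increasing, and $F\circ\tau=F_0$ gives $f(\tau)\tau'=f_0$ a.e. Since $J_0$ is Lipschitz,

$$-\int J_0(F)f'\,dx=\int_0^1J_0'(t)f(F^{-1}(t))\,dt=\int q/\tau'\,dx. \tag{1.6}$$

If $f_0$ is log-concave, then $q\ge0$. For $s>0$ the set $\{q>s\}$ has finitely many components, all bounded. If one has endpoints $a<b$, the monotonicity properties of $q$ force $a\in C_+$ and $b\in C_-$. Hence $F(a)\le F_0(a)$ and $F(b)\ge F_0(b)$. So $\tau$ maps $(a,b)$ into itself, and $\int_a^b\tau'\le b-a$.

Summing over components and integrating over $s$ gives $\int q\tau'\le\int q=I_0$. Since $1/\tau'\ge2-\tau'$, the quantity (1.6) is at least $I_0$. As $\int J_0^2=I_0$, we get $V_R(J_0,F)\le1/I_0$. ∎

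**2. Explicit robust estimates.** On a bounded gap, $u$ solves $u''=\text{const}\cdot u$, so it is trigonometric, hyperbolic or linear. When $\delta=0$ and $g$ is continuous, $f_0=g$ on the contact sets. Bounding the number of gaps thus reduces the problem to finitely many constants. We do this by a Sturm comparison with the function used in [9],

$$K=2\xi'-\xi^2,\qquad \xi=-g'/g .$$

PROPOSITION 4. *Let $\delta=0$ and let $g$ be positive and $C^2$ on $\mathbb R$. Suppose $K$ is monotone on each of the $m+1$ intervals determined by $z_1<\dots<z_m$. Then for every $\varepsilon$ there are at most $m$ bounded gaps.*

*If also $I(G)<\infty$ and $K$ is not monotone in any neighbourhood of any $z_i$, then for small $\varepsilon$ there are exactly $m$ bounded gaps, and they shrink to $z_1,\dots,z_m$ as $\varepsilon\to0$.*

PROOF. Put $v=g^{1/2}$ and $\omega=u'v-uv'$. Then

$$(u/v)'=\omega/v^2,\qquad (v/u)'=-\omega/u^2,\qquad \omega'=\tfrac14uv(K-W).$$

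Call a point of a gap *low* if $K<W$ there, and *high* if $K>W$. Since $u=v$ at contact points, each component of $\{u>v\}$ lies in a gap.

Such a component contains a low point. Otherwise $\omega$ is nondecreasing on it. If the component is bounded, this contradicts the fact that $u/v$ rises from $1$ and returns to $1$. If it is $(s,\infty)$, then eventually $\omega\ge c>0$. Since $\int^\infty1/f_0=\infty$ by the Cauchy–Schwarz inequality, $v/u$ would become negative. The case $(-\infty,s)$ follows by reflection. Interchanging $u$ and $v$, each component of $\{u<v\}$ contains a high point.

Now $D=F_0-G$ has derivative $u^2-v^2$. It equals $\pm\varepsilon$ on $C_\pm$, lies strictly between these values in gaps, and vanishes at $\pm\infty$. So we can mark points as follows:

- one low point in a gap running from $C_-$ to $C_+$, from $-\infty$ to $C_+$, or from $C_-$ to $\infty$;
- one high point in a gap running from $C_+$ to $C_-$, from $-\infty$ to $C_-$, or from $C_+$ to $\infty$;
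- a low point and then a high point in a gap with both ends in $C_-$, and the reverse if both ends are in $C_+$.

Take any $n$ bounded gaps which include all the crossing ones, together with the two unbounded gaps. The contact points between consecutive members of this family are all of one kind. If they lie in $C_-$, the preceding mark is high, the next is low, and $W$ does not increase between them. So $K$ strictly falls from one mark to the next. If they lie in $C_+$, then $K$ strictly rises from a low mark to a high one. Within a gap, $K$ is larger at the high mark than at the low one.

There are at least $n+2$ marks, so $K$ has a pattern of length $n+1$. Hence $n\le m$.

Now suppose $I(G)<\infty$ and let $\varepsilon\to0$. Since $I_0\le I(G)$ and $F_0\to G$, we have $u\to v$ weakly in $H^1$. The convergence is strong because $\|u\|_{H^1}\le\|v\|_{H^1}$. So $\psi\to\xi$ locally in $L^2$, and $W\to K$ in the sense of distributions.

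Fix disjoint open intervals about the $z_i$. A distributional limit of monotone functions is monotone, so for small $\varepsilon$ the function $W$ is monotone on none of them. Each interval then meets both contact sets and contains a crossing gap. This accounts for all $m$ bounded gaps. ∎

When $m=1$ there is a single bounded gap, and $q>0$ on it by (1.4) and (1.5). So $W$ takes its maximum there, and the maximum is positive because $\int Wf_0>0$. Thus $f_0$ is, in order, exponential, equal to $g$, a squared cosine, equal to $g$, and exponential. The two contact intervals may reduce to points.

For the normal law $K=2-x^2$, and we recover the forms found in [4] and [7]. The asymmetric Gumbel law also has $m=1$. On the other hand, the log-concave density proportional to $e^{-x^4/4}$ has $K=6x^2-x^6$. It has three bounded gaps for small $\varepsilon$, so Huber's form fails, although Proposition 3 applies.

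For the rest of this section $G$ is symmetric. Given $0<\alpha<\pi/2$ and $A>0$, write

$$\beta=\alpha\tan\alpha,\qquad T=\frac{\cos^2\alpha}{2(1+\beta)},\qquad k=\frac{2\beta}A,\qquad h(x)=kTe^{k(A-x)} .$$

The cosine form $F_{\alpha,A}$ has density

$$f_{\alpha,A}(x)=\frac{\beta}{(1+\beta)A}\cos^2\frac{\alpha x}A\quad(|x|\le A),\qquad f_{\alpha,A}(x)=h(|x|)\quad(|x|\ge A). \tag{2.1}$$

Its tail mass is $1-F_{\alpha,A}(A)=T$. Its score never exceeds $k$, so $f_{\alpha,A}\le h$ on $[0,\infty)$.

By Section 1 of [7], $F_{\alpha,A}$ has information $4\alpha^2\beta/((1+\beta)A^2)$, and this is least among symmetric $F$ with $F(A)\ge1-T$. Consequently

$$F_0=F_{\alpha,A}\iff F_{\alpha,A}(A)=G_-(A)\ \text{ and }\ G_-\le F_{\alpha,A}\le G_+\text{ on }[0,\infty). \tag{2.2}$$

Sufficiency follows from that result and the symmetry and uniqueness of $F_0$. For necessity, note that $W$ drops at $A$ from $4\alpha^2/A^2$ to $-k^2$, so $A\in C_-$.

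Write $g_-(x)=g(x-\delta)$. If (2.2) holds and $g_-$ is $C^1$ near $A$, then the minimum of $F_0-G_-$ at $A$ gives

$$g_-(A)=kT,\qquad -g_-'(A)\ge k^2T. \tag{2.3}$$

We next construct a candidate for (2.2). The function $T$ decreases strictly from $\frac12$ to $0$. Let $A_0>\delta$ be the largest solution of $G_-(A_0)=\frac12$. For $x>A_0$ determine $\alpha$ by $T=1-G_-(x)$, and put $y(x)=2\beta T/x$. This function is positive and continuous, and it tends to $0$ as $x\downarrow A_0$. It is not integrable at infinity, since $xy(x)$ has a positive limit.

Suppose $g_-$ is nonincreasing on $(A_0,\infty)$. Then $g_-(A_0+)>0$, and $A=\inf\{x>A_0\mid g_-(x)<y(x)\}$ lies in $(A_0,\infty)$. With the corresponding $\alpha$,

$$1-T=G_-(A),\qquad g_-(A-)\ge kT\ge g_-(A+). \tag{2.4}$$

Finally we define $\varepsilon_*$. Since $\beta'=\tan\alpha+\alpha\sec^2\alpha\ge2\tan\alpha$,

$$\frac d{d\alpha}\log(Te^{2\beta})=-2\tan\alpha+\beta'\Big(2-\frac1{1+\beta}\Big)>0. \tag{2.5}$$

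Thus $T(e^{2\beta}-1)$ increases strictly from $0$. At $\pi/4$ it equals $(e^{\pi/2}-1)/(4+\pi)>\frac12$. So there is a unique $\alpha_*<\pi/4$ at which

$$T(e^{2\beta}-1)=\tfrac12,\qquad\text{and we put}\quad\varepsilon_*=T(\alpha_*). \tag{2.6}$$

Note that $\varepsilon_*>1/(4+\pi)>\frac18$. Numerically, $\alpha_*\approx.7639$ and $\varepsilon_*\approx.1506$.

PROPOSITION 5. *Let $G$ have a symmetric log-concave density, and let $\delta\ge0$ and $\varepsilon_*\le\varepsilon<\frac12$. Then $F_0=F_{\alpha,A}$, with $\alpha,A$ as in (2.4). For every $0<\varepsilon<\varepsilon_*$ there is a symmetric log-concave centre for which, with $\delta=0$, $F_0$ is not of the cosine form.*

PROOF. Take $g$ upper semicontinuous and write $F=F_{\alpha,A}$. We verify (2.2).

Since $T=1-G_-(A)\ge\varepsilon\ge\varepsilon_*$, we have $\alpha\le\alpha_*$. So $Te^{2\beta}\le\frac12+\varepsilon_*$ by (2.5) and (2.6). As $G_-(0)\le\frac12-\varepsilon$,

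$$\int_0^Ah=Te^{2\beta}-T\le\tfrac12+\varepsilon-T\le\int_0^Ag_- . \tag{2.7}$$

The function $\log(g_-/h)$ is concave and is nonnegative at $A$. Hence, as $x$ decreases from $A$ to $0$, the integral $\int_x^A(g_--h)$ is first nondecreasing and then nonincreasing. It starts at $0$ and ends nonnegative by (2.7). Therefore

$$F(x)-G_-(x)=\int_x^A(g_--f)\ge\int_x^A(g_--h)\ge0\qquad(0\le x\le A).$$

Suppose $g_->h$ at some point beyond $A$. Then $A$ is interior to the support of $g_-$, so $g_-(A)=h(A)$ by continuity and (2.4). Concavity gives $g_-<h$ on $[0,A)$, contrary to (2.7). Thus $F-G_-$ is nondecreasing on $[A,\infty)$, from $0$ to its limit $\varepsilon$, and both constraints hold there.

It remains to show that $F\le G_+$ on $[0,A]$. On this interval $G_+$ is concave and $F(x)\le\frac12+xf(0)$, so it is enough to compare this line with $G_+$ at the endpoints. At $0$ the comparison is clear. At $A$, since $\beta<1$,

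$$\tfrac12+Af(0)-G_-(A)=\frac{\beta-\sin^2\alpha}{2(1+\beta)}<\tfrac14<2\varepsilon\le G_+(A)-G_-(A).$$

This proves the first assertion.

Now let $\varepsilon<\varepsilon_*$ and $\delta=0$. Let $\beta_1$ be the value of $\beta$ at which $T=\varepsilon$. Then $\varepsilon(e^{2\beta_1}-1)>\frac12$, that is, $2\beta_1>\kappa_1=\log(1+1/(2\varepsilon))$. Choose $\kappa>0$ slightly below $\kappa_1$ and put $\eta=1/(2(e^\kappa-1))$, so that

$$\eta>\varepsilon,\qquad\kappa\eta<2\beta_1\varepsilon. \tag{2.8}$$

Let $g$ be proportional to $e^{-\kappa|x|}$ on $[-1,1]$ and zero elsewhere. Then $g=\kappa(\eta+1-G)$ on $[0,1]$. Suppose $F_0=F_{\alpha,A}$, so that $F_0(A)=G_-(A)$.

If $A>1$, then $F_0(1)<F_0(A)=G_-(1)$, which is impossible. If $A=1$, then $T=\varepsilon$, and the constraint just to the left of $1$ requires $2\beta_1\varepsilon=f_0(1)\le g(1)=\kappa\eta$, contrary to (2.8). If $A<1$, then (2.3) gives $k\le\kappa$ and also

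$$k=\frac{g(A)}T=\kappa\,\frac{\eta+1-G(A)}{\varepsilon+1-G(A)}>\kappa .$$

All three cases are impossible. ∎

Without log-concavity, the tail of $G$ governs the radii near $\frac12$.

PROPOSITION 6. *Let $G$ be symmetric, with a positive $C^1$ density $g$ on $[x_0,\infty)$ for some $x_0\ge0$. Fix $\delta\ge0$.*

(a) *If $(1/g)'\ge c>2$ on $[x_0,\infty)$, then $F_0$ has the cosine form whenever*

$$\max\{\tfrac14,\ 1/c,\ G(x_0)-\tfrac12\}\le\varepsilon<\tfrac12 .$$

(b) *If $F_0$ has the cosine form for all $\varepsilon$ sufficiently near $\frac12$, then $(1/g)'(x)>2$ for all sufficiently large $x$.*

PROOF. (a) Here $A_0\ge x_0+\delta$, so (2.4) provides $F=F_{\alpha,A}$ with $g_-(A)=kT$. Put $H=1-G_-\ge\varepsilon$. On $[A_0,\infty)$ we have $HH''\ge\varepsilon c\,g_-^2\ge H'^2$, so $\log H$ is convex there. Its tangent at $A$ gives

$$H(x)\ge Te^{k(A-x)}=\int_x^\infty h\ge1-F(x)\qquad(x\ge A_0).$$

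On $[0,A_0]$ we have $G_-\le\frac12\le F$. So the lower constraint holds.

The upper constraint follows from $\varepsilon\ge\frac14$. On $[0,A]$ we have $F\le1-\varepsilon\le\frac12+\varepsilon\le G_+$. Beyond $A$ we have $G_+\ge G_-(A)+2\varepsilon\ge1$.

(b) Write $F_0=F_{\alpha(\varepsilon),A(\varepsilon)}$. The parameters are determined by $F_0$. By (2.2), $T\ge\varepsilon$ and $G(A-\delta)>\frac12+\varepsilon$. In particular $A(\varepsilon)\to\infty$ as $\varepsilon\to\frac12$.

We claim that $A(\varepsilon)$ is continuous near $\frac12$. Let $\varepsilon_n\to\varepsilon<\frac12$. The two inequalities just noted keep $\alpha(\varepsilon_n)$ away from $\pi/2$ and $A(\varepsilon_n)$ away from $0$. The informations $4\alpha^2\beta/((1+\beta)A^2)$ are bounded below by the positive minimum for a fixed larger radius. So $A(\varepsilon_n)$ is bounded and $\alpha(\varepsilon_n)$ stays away from $0$. Every limit point of the parameters satisfies the right side of (2.2) at $\varepsilon$, and hence equals $(\alpha(\varepsilon),A(\varepsilon))$. This proves the claim.

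It follows that every large $A$ equals $A(\varepsilon)$ for some $\varepsilon$. By (2.3), $(1/g_-)'(A)\ge1/T>2$. ∎

For example, let $g$ be proportional to $\exp\{-(x-\sin x)^2\}$. It is symmetric, analytic and strictly decreasing on $(0,\infty)$, and it has finite information. Since $g'(2\pi n)=0$ for every integer $n$, the cosine form fails along a sequence of radii tending to $\frac12$.

**3. Non-robust estimates.** Let $G$ be symmetric and continuous. An L-estimate is specified by an integrable weight $w$ on $(0,1)$, symmetric about $\frac12$, with $\int w=1$. Negative weights are allowed. At a symmetric $F$ with positive continuous density, its asymptotic variance functional is

$$V_L(w,F)=E_F\chi_F^2,\qquad\chi_F(x)=\int_0^xw(F(y))\,dy .$$

As in [7] and [2], we perturb $F_0$ where the constraints are slack. Statement (1.5) supplies a suitable place for every centre.

Let $\Gamma$ be a bounded gap. Then $-\Gamma$ is a gap with the same value $q_\Gamma$ of $q$. Take a nonzero odd $C^\infty$ function $\rho$ with compact support in $\Gamma\cup(-\Gamma)$. Let $F_{\pm\rho}$ be the law of $X\pm\rho(X)$ when $X$ has law $F_0$. After multiplying $\rho$ by a small constant, we may assume that $|\rho'|\le\frac12$ and that both laws are symmetric members of $\mathscr F$. Indeed, they have positive $C^1$ densities, and they differ from $F_0$ only on a compact set where $G_-<F_0<G_+$.

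PROPOSITION 7. *Let $G$ be symmetric and continuous, $0<\varepsilon<\frac12$ and $\delta\ge0$.*

(a) *There are $\gamma>0$ and two symmetric members of $\mathscr F$ such that every L-estimate has $V_L\ge1/I_0+\gamma$ at one of them.*

(b) *A robust R-estimate exists if and only if $f_0$ is log-concave.*

PROOF. (a) By (1.4) and (1.5), choose $\Gamma$ with $q_\Gamma>0$. Norms below are those of $L^2(F_0)$. The operator

$$(S\chi)(x)=\chi(x)\rho'(x)-\int_0^x\chi\rho''$$

is bounded on this space, because $f_0$ is bounded below on the support of $\rho$.

Given $w$, put $\chi=\chi_{F_0}$. A change of variable and an integration by parts give

$$\chi_{F_{\pm\rho}}(x\pm\rho(x))=\int_0^x\chi'(1\pm\rho')=\chi(x)\pm(S\chi)(x).$$

So $V_L(w,F_{\pm\rho})=\|\chi\pm S\chi\|^2$. The function $S\chi$ is bounded, so both variances are infinite if $\|\chi\|=\infty$.

Otherwise $\int\chi\psi\,dF_0=\int\chi'\,dF_0=1$. With $\chi_0=\psi/I_0$, the average of the two variances is then

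$$\|\chi\|^2+\|S\chi\|^2=\frac1{I_0}+\|\chi-\chi_0\|^2+\|S\chi\|^2\ge\frac1{I_0}+\frac{\|S\chi_0\|^2}{1+\|S\|^2}. \tag{3.1}$$

The last step applies the Cauchy–Schwarz inequality to $\|S\chi_0\|\le\|S\chi\|+\|S\|\,\|\chi-\chi_0\|$. The final term of (3.1) does not depend on $w$. It is positive, since $(S\chi_0)'=q_\Gamma\rho'/(I_0f_0)$ is not identically zero.

(b) Sufficiency is Proposition 3. Conversely, the Cauchy–Schwarz inequality shows that $V_R(J,F_0)\le1/I_0$ only when $J$ is a multiple of $J_0$. If $f_0$ is not log-concave, (1.5) provides a gap with $q_\Gamma<0$. Since $\int\rho'=0$, the quantity (1.6) at $F_\rho$ equals

$$I_0+q_\Gamma\int\frac{\rho'^2}{1+\rho'} .$$

For small $\rho$ this lies strictly between $0$ and $I_0$. Hence $V_R(J_0,F_\rho)>1/I_0$. ∎

A continuous weak limit of log-concave laws has a log-concave density. Letting $\varepsilon\to0$ in Proposition 7(b), and using Proposition 3 for the converse, we conclude that a symmetric continuous $G$ has a log-concave density if and only if each of its Kolmogorov neighbourhoods of radius $0<\varepsilon<\frac12$ admits a robust R-estimate.

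## REFERENCES

[1] COLLINS, J. R. (1983). On the minimax property for R-estimators of location. *Ann. Statist.* **11** 1190–1195.

[2] COLLINS, J. R. and WIENS, D. P. (1989). Minimax properties of M-, R- and L-estimators of location in Lévy neighbourhoods. *Ann. Statist.* **17** 327–336.

[3] DAVIES, P. L. and KOVAC, A. (2004). Densities, spectral densities and modality. *Ann. Statist.* **32** 1093–1136.

[4] HUBER, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

[5] HUBER, P. J. (1974). Fisher information and spline interpolation. *Ann. Statist.* **2** 1029–1033.

[6] LUENBERGER, D. G. (1969). *Optimization by Vector Space Methods*. Wiley, New York.

[7] SACKS, J. and YLVISAKER, D. (1972). A note on Huber's robust estimation of a location parameter. *Ann. Math. Statist.* **43** 1068–1075.

[8] VAN DER VAART, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

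[9] WIENS, D. (1986). Minimax variance M-estimators of location in Kolmogorov neighbourhoods. *Ann. Statist.* **14** 724–732.
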